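\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\y}{\mathbf y}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rem}{\operatorname{rem}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\op}{\mathrm{op}}

\title{Orthogonal Flattening in LoRA Recovers Multi-Index Subspaces from Gaussian Groups Where SGD and Full Flattening Can Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
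For reinforcement learning with low-rank adaptation (LoRA), \citet{liu} proposed flattening the singular values of only that part of an update which leaves the adapter's current span. We prove that this rule can learn a subspace on which the population loss does not depend at all.
We work in a regression surrogate of group-relative training. Responses to a prompt vary by isotropic Gaussian noise in $\R^d$, a bounded reward depends on $k$ hidden directions, and the group mean is subtracted. A linear adapter of fixed rank $r\ge k+3$ trains only its input-side factor, from zero, using stochastic gradients.
Suppose that the mean gradient vanishes at initialization and that the per-prompt mean gradients span the hidden directions. Take a large constant group size and a learning rate $u/d$ with $u$ a small constant. At a random checkpoint within $O(d\log d)$ updates, the adapter's span then contains the hidden subspace up to expected squared error $O(\sigma)$, where $\sigma\le1$ is the level of Gaussian output noise.
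At any within-prompt correlation in $(0,1)$, this covers every bounded Gaussian multi-index link without a linear component, whatever its generative exponent.
For even tasks and small $\sigma$ we identify the limiting error as $u\to0$. On even tasks, the same adapter trained by SGD or by flattening the full update keeps overlap $O(1/d)$ for polynomially many updates.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) for language models commonly samples several responses to a prompt and subtracts their mean reward, as in group relative policy optimization (GRPO) \citep{shao}. It is often combined with low-rank adaptation (LoRA) \citep{hu}, which adds a trainable rank-$r$ product $BA$ to a frozen weight. The column space of $B$ determines which directions the adapter can use.

\citet{liu} observed that baseline subtraction makes this space rotate faster, and designed an optimizer to encourage the rotation. Let $D$ be the update direction for $B$, let $P$ project onto the columns of $B$, and let $\M$ equalize the nonzero singular values of a matrix while keeping its Frobenius norm. Their RL rule, which we call \emph{orthogonal flattening}, is
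\begin{equation}\label{eq:rule}
B\leftarrow B+\eta\,[\,PD+\M((I-P)D)\,].
\end{equation}
In most of their RL experiments it outperforms both the unmodified direction $D$ and the fully flattened direction $\M(D)$. Their theory treats unmodified SGD on a quadratic multi-index model with grouped inputs. It leaves open where the rule \eqref{eq:rule} takes the subspace, and why it should matter that $PD$ is left alone.

These questions are sharpest when the mean gradient is uninformative. Any systematic motion toward the task must then come from the optimizer's treatment of the gradient's fluctuations. We therefore ask:
\begin{tcolorbox}
\emph{Can orthogonal flattening learn features that the mean gradient does not reveal, and which of its ingredients make this possible?}
\end{tcolorbox}

\subsection{Our Contributions}

All results concern a linear adapter with $A$ frozen, Gaussian variation within groups, bounded rewards, and stochastic gradients as base directions. The ranks $k,r$ and the group size stay fixed as $d\to\infty$, and the learning rate is a small constant times $1/d$.

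\paragraph{Orthogonal flattening recovers the whole hidden subspace (Theorem~\ref{thm:recovery}).}
We consider tasks whose population loss is a constant plus $\frac12\|B\|_F^2$, so that it carries no information about the hidden directions. Suppose that the per-prompt mean gradients span those directions, that $r\ge k+3$, and that groups are large enough. Starting from $B=0$, the rule \eqref{eq:rule} finds all $k$ directions within $O(d\log d)$ updates, with expected squared error $O(\sigma)$ at a random checkpoint when the output noise is $\sigma\le1$. It uses no retraction, warm start, or knowledge of the link. Slowing the within-span part of the update gives any prescribed accuracy at any noise level.

\paragraph{The power of $d$ is the same for every link (Corollary~\ref{cor:mim}).}
For positively correlated Gaussian responses, the hypotheses hold for every bounded multi-index link without a linear component. Attaching a random sign to each group removes that last restriction. Statistical query algorithms with independent samples need order $d^{k^\star/2}$ samples, where the generative exponent $k^\star$ is unbounded over this class \citep{damian}.

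\paragraph{Removing an ingredient can destroy recovery (Theorems~\ref{thm:exact} and~\ref{thm:failure}).}
For even tasks, SGD and full flattening keep overlap $O(1/d)$, the order attained by a random subspace, for polynomially many updates. So does orthogonal flattening if the link does not vary with the prompt, or if the baseline is omitted and rewards have large offsets. An explicit $k\times k$ \emph{gain matrix} $\Lambda$ governs the outcome. The overlap stays $O(1/d)$ when $\|\Lambda\|_{\op}<1$, and it approaches $I-\Lambda^{-1}$ at small learning rates when $\Lambda\succ I$.

\subsection{Related Work}

\paragraph{Orthogonalized updates.}
The map $\M$ is a rescaled Muon update \citep{jordan}. Analyses of Muon explain uniform spectral growth in matrix factorization \citep{kang}, preconditioning \citep{ma}, and high-dimensional risk curves \citep{paquette}. \citet{xie} computes the mean response of the polar map to Gaussian noise by differentiating the noise density, a device that we also use. The rule \eqref{eq:rule}, and the use of centered regression on correlated Gaussian inputs as a model of GRPO, are due to \citet{liu}. In these works the population objective determines what is to be learned. Here it is independent of the hidden subspace, and learning comes from the dependence between a group's gradient and its Hessian.

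\paragraph{Learning multi-index models.}
With independent Gaussian samples, the information exponent governs online SGD \citep{benarous,barzilai}. Reusing data can improve on it \citep{arnaboldi,lee}, but efficient algorithms still face the generative exponent \citep{damian,leap}.

It is known that richer data avoid such barriers. Outer products of local gradients identify the index space \citep{hristache}. \citet{diakonikolas} estimate them for a smoothed target with $\mathrm{poly}(d)$ queries and apply PCA, and our matrix $\Gamma$ is of the same kind. Related second moments underlie learning from many small tasks \citep{kong,collins}. For Boolean juntas, correlated examples help both combinatorial and gradient-based learners \citep{bshouty,cornacchia}. Our contribution is to show that an existing LoRA optimizer performs this spectral computation implicitly, with nearly linearly many samples, while its two closest variants do not. The drift we obtain is a damped subspace flow of Oja's type \citep{oja}. Determinant potentials for such flows appear in \citet{desa} and \citet{zhang}.

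\section{Theoretical Analysis of Orthogonal Flattening}

\paragraph{Model and grouped data.}
Each update draws one prompt $s$ and $G$ responses $x_i=\mu(s)+\xi_i$ with independent standard Gaussian $\xi_i$. The reward $y_i$ may depend arbitrarily on $s$, but depends on $\xi_i$ only through $U^\top\xi_i$, where $U\in\R^{d\times k}$ has orthonormal columns. The target output is the pretrained output, plus $y_i$ along one fixed output direction, plus Gaussian noise of level $\sigma$. The student $(W_0+BA)^\top x$ is trained on squared residuals after their group mean is removed. As in the theoretical model of \citet{liu}, the factor $B$ multiplies the input.

The per-prompt mean gradient, in hidden coordinates, and its second moment are
\[
g(s):=\E[\,y_1U^\top\xi_1\mid s\,],\qquad \Gamma:=\E\,g(s)g(s)^\top .
\]
We study the case $\E g=0$ and $\Gamma\succ0$. Individual prompts then point along the hidden directions, but they cancel on average.

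\begin{theorem}[Informal main theorem]
Let $\E g=0$, $\Gamma\succ0$, $r\ge k+3$ and $0<\sigma\le1$. Take $G$ large, then $u$ small, then $d$ large, and train from $B_0=0$ with $\eta=u/d$.
\begin{enumerate}
\item \textbf{Recovery.} Under \eqref{eq:rule}, a random checkpoint in a window ending after $O(d\log d)$ updates has
\[
\E\|(I-P_t)U\|_F^2=O\bigl(k\sqrt r\,\sigma/\lambda_{\min}(\Gamma)\bigr).
\]
\item \textbf{Limiting overlap.} For even tasks with $\Lambda\succ I$, the matrix $U^\top P_tU$ at that checkpoint is close to $I-\Lambda^{-1}$.
\item \textbf{Failure of the alternatives.} For even tasks, SGD and full flattening have $\E\|P_tU\|_F^2=O(1/d)$ from update $1/\eta$ up to any fixed power of $d$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:results} contains the formal statements and Appendix~\ref{app:proofs} proves them.

\paragraph{Mechanisms.}
Choose coordinates in which the first column of $B$ receives the reward. We call the other columns \emph{spare}. A spare column $b$ is trained to predict pure noise, so its mean gradient is simply $-b$.

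Within one group, however, its residual has covariance $-g(s)^\top U^\top b$ with the reward. Flattening makes the columns of the update orthogonal. To do so it adds to the spare column a multiple of the reward column, with coefficient proportional to $g(s)^\top U^\top b$. The reward column itself has conditional mean $Ug(s)$. The added term is therefore quadratic in $g(s)$ and survives averaging over prompts. It equals $U\Lambda U^\top b$, where $\Lambda$ is of order $\Gamma/\sigma$ for small $\sigma$.

Flattening also amplifies the restoring force $-b$ to $-\alpha b$, with $\alpha I\succ\Lambda$. Writing $m=U^\top b$ and $N=U^\top(I-P)U$, the leading drifts of $m$ are
\[
\underbrace{-m}_{\text{SGD}}\qquad\qquad
\underbrace{-(\alpha I-\Lambda)m}_{\text{full flattening}}\qquad\qquad
\underbrace{-m+N\Lambda m}_{\text{orthogonal flattening}} .
\]
The restoring force lies inside the current span, so orthogonal flattening leaves it unamplified. The overlap then grows until $N\Lambda$ has fallen to the identity.

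\paragraph{Implications for optimizer design.}
In this model the two placements of $\M$ lead to different learned subspaces. Multiplying $PD$ by $\theta<1$ multiplies our error bound by $\theta$, which suggests tuning the within-span step separately. Averaging $\ell$ prompts before flattening replaces $\Gamma$ by $\Gamma/\ell$, so the effect favors few prompts with many responses. Finally, the spectrum under \eqref{eq:rule} is asymptotically flat whether or not recovery succeeds. Effective rank therefore cannot detect this kind of learning.

\section{Conclusion}

In a grouped Gaussian regression model, orthogonal flattening turns disagreement between prompts into a drift toward the hidden subspace. The number of updates is nearly linear in the dimension for links of any generative exponent.

The result concerns features. A linear adapter cannot lower the population loss on these tasks, and prediction requires a nonlinear readout of $B^\top x$. The constants depend on the link and on $\sigma$. We do not analyze Adam base directions, a trained factor $A$, anisotropic responses, or on-policy sampling. Whether the mechanism contributes to the benchmark gains reported by \citet{liu} remains an empirical question.

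\subsection*{AI use statement}
This manuscript, including its proofs, was produced by an AI system. It reports no experiments.

\appendix
\section{Complete Theoretical Results}\label{app:results}

\subsection{Setting}
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

\paragraph{Model and task.}
Fix $U\in\R^{d\times k}$ with $U^\top U=I$. A group consists of a random prompt $s$ and
\[
x_i=\mu(s)+\xi_i,\qquad y_i=\beta(s)+f(s,U^\top\xi_i,\omega_i),\qquad i=1,\dots,G.
\]
Here $\xi_i\sim\mathcal N(0,I_d)$, the $\omega_i$ are identically distributed, and $s,\xi_1,\omega_1,\dots,\xi_G,\omega_G$ are independent. The offsets $\mu,\beta$ are arbitrary. The link $f$ is measurable, $|f|\le1$, and the law of the random function $f(s,\cdot,\cdot)$ does not depend on $d$. Put
\[
V(s):=\operatorname{Var}(y_1\mid s),\qquad g(s):=\E[y_1U^\top\xi_1\mid s],\qquad\Gamma:=\E gg^\top .
\]
Bessel's inequality gives $\|g\|^2\le V\le1$.

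The target for $x_i$ is $W_0^\top x_i+y_iv+\sigma\varepsilon_i\in\R^{d'}$, with $\sigma>0$ and independent standard Gaussian $\varepsilon_i$. The student predicts $(W_0+BA)^\top x_i$. The frozen factor $A\in\R^{r\times d'}$ has orthonormal rows, and $v$ is a unit vector in its row space. A general unit vector $v$ amounts to replacing $f$ by $\|Av\|f$. All rules below commute with rotations of $\R^r$, so we take $Av=e_1$.

\paragraph{The baseline-subtracted gradient.}
Put $n:=G-1$. The loss is the sum of the squared group-centered residuals, divided by $2n$. Let $O\in\R^{n\times G}$ have orthonormal rows orthogonal to the all-ones vector. Applying $O$ to the stacked inputs, rewards and noises $A\varepsilon_i$ gives $X\in\R^{n\times d}$, $\y\in\R^n$ and $\cE\in\R^{n\times r}$. Both offsets cancel, and the negative gradient in $B$ is
\[
D=\frac1nX^\top R,\qquad R:=R_0-XB,\qquad R_0:=\y e_1^\top+\sigma\cE .
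\]
With $Z:=XU$, the proofs use the following properties of the data.
\begin{enumerate}
\item[(P1)] $X$ and $\cE$ are standard Gaussian matrices, $X(I-UU^\top)$ is independent of $(Z,\y)$, and $\cE$ is independent of $(X,\y)$.
\item[(P2)] The law of $(Z,\y)$ does not depend on $d$, $\|\y\|^2/n$ is bounded, $\E\|\y\|^2=n\E V$, and $\E Z^\top\y=n\E g$.
\item[(P3)] As $G\to\infty$, $\|\y\|^2/n\to V(s)$ and $Z^\top\y/n\to g(s)$ in probability.
\end{enumerate}
If $\mu=0$ and $\beta$ is bounded, training \emph{without a baseline} has the same properties, with $O=I_G$, $n=G$ and $V(s):=\E[y_1^2\mid s]$. We use this variant only in Theorem~\ref{thm:failure}.

\paragraph{The three training rules.}
Let $P$ project onto the column space of $B$, with $P=0$ at $B=0$. For a matrix $D$ with $r$ independent columns,
\[
\M(D):=D\,\psi(D^\top D),\qquad \psi(S):=(\tr S/r)^{1/2}S^{-1/2}.
\]
Starting from $B_0=0$, each update draws a fresh group and sets $B_{t+1}=B_t+\eta\Delta_t$, where
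\[
\Delta^{\mathrm{SGD}}:=D,\qquad
\Delta^{\mathrm{full}}:=\M(D),\qquad
\Delta^{\perp}:=\theta PD+\M((I-P)D).
\]
Here $0<\theta\le1$, and $\theta=1$ is the rule \eqref{eq:rule}. For $n\ge r$ and $d\ge n+r$, the arguments of $\M$ have rank $r$ almost surely.

\paragraph{Observables.}
Write $Q:=B^\top B$ and $N:=U^\top(I-P)U$. The nonzero eigenvalues of $Q$ are the squared nonzero singular values of $BA$, and $\tr N=\|(I-P)U\|^2$.

\subsection{Assumptions}

\begin{assumption}[Vanishing mean gradient]\label{ass:mean}
$\E g=0$.
\end{assumption}
This gives $\E D=-B$, so the population loss is a constant plus $\frac12\|B\|^2$.

\begin{assumption}[Spanning per-prompt gradients]\label{ass:span}
$\lambda:=\lambda_{\min}(\Gamma)>0$.
\end{assumption}

\begin{assumption}[Even task]\label{ass:even}
For every $G$, the pairs $(Z,\y)$ and $(-Z,\y)$ have the same law.
\end{assumption}
Assumption~\ref{ass:even} implies Assumption~\ref{ass:mean}. It is not needed for recovery.

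\subsection{Parameter choices}\label{sec:parameters}
Fix the task, $\sigma>0$, $\theta\in(0,1]$ and $r\ge k+3$. For $j=1,2$, define
\begin{equation}\label{eq:gain}
J_j:=\frac1\sigma\E[\M(R_0)e_j(\cE e_j)^\top\mid\y],\qquad
\alpha_j:=\frac{\E\tr J_j}n,\qquad
\Lambda_j:=\alpha_jI_k-\frac{\E Z^\top J_jZ}n .
\end{equation}
The gain matrix is $\Lambda:=\Lambda_2$. It depends on $G$, but not on $d$, $\theta$ or $\eta$.

\begin{proposition}[Gain for large groups]\label{prop:gain}
The matrices $\Lambda_j$ are symmetric. With $\varsigma:=(V+\sigma^2)^{1/2}$ and $w:=(V/r+\sigma^2)^{1/2}$,
\begin{equation}\label{eq:limit}
\lim_{G\to\infty}\Lambda=\E\left[\frac{w}{\sigma\varsigma(\varsigma+\sigma)}\,gg^\top\right].
\end{equation}
There is $G_0>r$ such that, for $G\ge G_0$ and $j=1,2$,
\begin{equation}\label{eq:margins}
\alpha_j\ge\frac1{2r},\qquad\alpha_jI-\Lambda_j\succeq\frac I{2r},\qquad\|\Lambda_1\|_{\op}\le1-\frac1{2r}.
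\end{equation}
With the baseline and Assumption~\ref{ass:span}, $G_0$ can be chosen so that also
\begin{equation}\label{eq:gainlower}
\Lambda\succeq\frac{\lambda}{2\sqrt r\,\sigma(1+2\sigma)}\,I .
\end{equation}
\end{proposition}

The remaining parameters are chosen in this order.
\begin{enumerate}
\item Fix $G\ge G_0$ and a tolerance $\epsilon\in(0,1]$.
\item Fix $u\in(0,u_0]$ and set $\eta=u/d$. The constant $u_0>0$ is sufficiently small in terms of the preceding choices.
\item Fix $a>1$ and integers $T=T(d)$ with $2k\log d/(\epsilon\eta)\le T\le d^a$. Let $t_*$ be uniform on $\{T,\dots,2T-1\}$ and independent of the data.
\end{enumerate}

\subsection{Main theorems}

The first theorem shows that every hidden direction is found.

\begin{theorem}[Subspace recovery]\label{thm:recovery}
Under Assumption~\ref{ass:mean} and the parameter choices above, the rule $\Delta^\perp$ satisfies
\[
\limsup_{d\to\infty}\E\tr(\Lambda N_{t_*})\le\theta k+\epsilon .
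\]
If Assumption~\ref{ass:span} also holds and $\epsilon\le\theta$, then
\[
\limsup_{d\to\infty}\E\|(I-P_{t_*})U\|^2\le\frac{2\sqrt r\,(k+1)\,\theta\sigma(1+2\sigma)}{\lambda}.
\]
In either case $Q_{t_*}\to qI$ in probability, where $q:=u(\E V+r\sigma^2)/\{r(2\theta n-u)\}$.
\end{theorem}

For even tasks the first bound is attained, and the whole error matrix is determined.

\begin{theorem}[Limiting overlap]\label{thm:exact}
Suppose that Assumption~\ref{ass:even} holds, $\theta=1$ and $\Lambda\succ I$. With the parameter choices above, the rule $\Delta^\perp$ satisfies
\[
\limsup_{d\to\infty}\E\|U^\top P_{t_*}U-(I-\Lambda^{-1})\|\le\epsilon .
\]
\end{theorem}

The last theorem removes the ingredients one at a time.

\begin{theorem}[Chance-level overlap]\label{thm:failure}
Suppose that Assumption~\ref{ass:even} holds. With the parameter choices above, there is a constant $C$ such that, for all large $d$,
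\[
\E\|P_tU\|^2\le C/d\qquad\text{for every }1/\eta\le t\le d^a
\]
under $\Delta^{\mathrm{SGD}}$ and under $\Delta^{\mathrm{full}}$. The same holds under $\Delta^\perp$ with $\theta=1$ if $\|\Lambda\|_{\op}<1$. That condition holds for all large $G$ in each of two cases:
\begin{enumerate}
\item[(a)] the link $f$ does not depend on the prompt;
\item[(b)] the baseline is omitted, $\mu=0$, and $|\beta(s)|$ equals a constant $\beta_0>1+1/\sigma$.
\end{enumerate}
\end{theorem}

The assumptions cover the usual Gaussian multi-index models.

\begin{corollary}[Gaussian multi-index models]\label{cor:mim}
Let $f_*:\R^k\to[-1,1]$ be measurable and not almost everywhere invariant under the translations along any line. Fix $\rho\in(0,1)$ and let
\[
s\sim\mathcal N(0,I_d),\qquad\tilde x_i=\sqrt\rho\,s+\sqrt{1-\rho}\,\xi_i,\qquad y_i=f_*(U^\top\tilde x_i),\qquad x_i=\tilde x_i/\sqrt{1-\rho}.
\]
Then Assumption~\ref{ass:span} holds. Assumption~\ref{ass:mean} holds if $\E[f_*(z)z]=0$ for $z\sim\mathcal N(0,I_k)$. It also holds for every $f_*$ if each group's rewards are multiplied by one independent uniform sign. In both cases, taking $\theta$ or $\sigma$ small enough gives any prescribed positive expected error from $O(d\log d)$ responses.

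Assumption~\ref{ass:even} holds when $f_*$ is even. For every $L$ there is such a link, with $k=1$ and values $\pm1$, whose generative exponent is at least $L$.
\end{corollary}

For $k=1$, the generative exponent $k^\star$ is the least $j\ge1$ with $\E[\mathrm{He}_j(z)\mid f_*(z)]\not\equiv0$. With independent samples, recovery by polynomially many queries to the oracle $\mathrm{VSTAT}(n')$ requires $n'\gtrsim d^{k^\star/2}$ \citep[Theorem~3.2]{damian}. That bound does not apply to grouped data, and we quote it only for comparison.

Subspace recovery also controls prediction from the adapter's features. If $f_*$ is $L$-Lipschitz and $\tilde x\sim\mathcal N(0,I_d)$, the Gaussian Poincar\'e inequality gives $\E\operatorname{Var}(f_*(U^\top\tilde x)\mid B^\top\tilde x)\le L^2\tr N$.

\section{Complete Proofs}\label{app:proofs}

\subsection{Proof architecture}
Section~\ref{sec:mean} computes the mean flattened update and proves Proposition~\ref{prop:gain}. Section~\ref{sec:traj} controls the norm and Gram matrix of the adapter. Section~\ref{sec:spare} gives the drift and noise of the spare columns. The delicate point is that unlearned directions have size only $d^{-1/2}$. The drift error must therefore be small in each direction separately, even after other directions have been learned. A reflection symmetry supplies this bound. The remaining subsections prove the theorems, and Section~\ref{sec:tools} lists standard facts.

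\paragraph{Conventions.}
Positive constants $c,C$ may depend on the task, $\sigma,\theta,r,G$ and a moment order $p$, but not on $u,d,t$. The dimension is large in terms of $u$, and $o(1)$ refers to $d\to\infty$. In one-step estimates $B=[b_1,\dots,b_r]$ is fixed with $\|B\|\le1$, expectations average a fresh group, and a superscript $+$ marks the next iterate. Let $\cV$ be a subspace of dimension $k+r$ containing the columns of $U$ and $B$, and let $P_\cV$ be its projector.

\subsection{The mean flattened update}\label{sec:mean}
Define $\Phi(R,K):=R\,\psi(R^\top KR)$. Since $\psi$ is invariant under positive scaling,
\begin{equation}\label{eq:Phi}
\M(D)=\frac1nX^\top\Phi(R,XX^\top),\qquad
\M((I-P)D)=\frac1n(I-P)X^\top\Phi(R,X(I-P)X^\top).
\end{equation}
By (P1), the Wishart matrix $K_0:=X(I-P_\cV)X^\top$ is independent of $(XP_\cV,\y,\cE)$, and its law does not depend on $B$. Put
\[
\bar\Phi(R):=\E_{K_0}\Phi(R,K_0),\qquad h(B):=\frac1n\E[X^\top\bar\Phi(R_0-XB)] .
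\]
The columns of $h(B)$ lie in $\cV$. Both $\bar\Phi$ and $\M$ commute with left and right multiplication by orthogonal matrices.

\begin{lemma}[Decoupling the ambient dimension]\label{lem:decouple}
Every rule has $\|P_\cV\Delta\|_{L^p}\le C$ and $\|\Delta\|_{L^p}\le C\sqrt d$. Moreover,
\[
P_\cV\E\M(D)=h(B)+O(1/d),\qquad P_\cV\E\M((I-P)D)=(I-P)h(B)+O(1/d).
\]
For either matrix $K$ in \eqref{eq:Phi}, $\|\Phi(R,K)-\M(R)\|_{L^p}\le Cd^{-1/2}$. For every deterministic $R$ of rank $r$, $\|\bar\Phi(R)-\M(R)\|\le Cd^{-1/2}\|R\|$.
\end{lemma}
\begin{proof}
\textit{Size.} The identity $\Phi(R,K)=K^{-1/2}\M(K^{1/2}R)$ gives $\|\Phi(R,K)\|\le\operatorname{cond}(K)^{1/2}\|R\|$. The condition numbers have bounded moments by Fact~\ref{fact:gauss}, as do $R$ and $XP_\cV$. This proves the first bound. The second follows from $\|\Delta\|\le\|D\|$.

\textit{Dependence on $K$.} Let $\frac12I\preceq K\preceq2I$ and $S:=R^\top KR$, so that $\|RS^{-1/2}\|_{\op}^2\le2$. A perturbation $\dot K$ gives $\dot S=S^{1/2}YS^{1/2}$ with $\|Y\|\le2\|\dot K\|$. In a basis where $S=\operatorname{diag}(s_i^2)$,
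\begin{equation}\label{eq:invsqrt}
\bigl(\mathrm d(S^{-1/2})[\dot S]\bigr)_{ij}=-\frac{\dot S_{ij}}{s_is_j(s_i+s_j)} .
\end{equation}
Hence $S^{1/2}\mathrm d(S^{-1/2})[\dot S]$ has entries $-Y_{ij}s_i/(s_i+s_j)$ and norm at most $\|Y\|$. The scalar factor in $\psi$ changes at rate at most $C\|R\|\|\dot K\|$. Thus $\Phi(R,\cdot)$ is $C\|R\|$-Lipschitz on this convex set, whatever the conditioning of $R$.

\textit{Replacement.} Outside an event of probability $Ce^{-cd}$, both $K/d$ and $K_0/d$ lie in that set. The size bound makes this event negligible. Now use $\|K-K_0\|_{L^p}\le C$, $\|K_0-dI\|_{L^p}\le C\sqrt d$, $\Phi(R,dI)=\M(R)$, and the independence of $K_0$.
\end{proof}

The output noise makes $h$ smooth, although $\M$ is not.

\begin{lemma}[Linear response]\label{lem:linear}
There are $h_0\in\R^k$ and matrices $H_j=\alpha_{j,d}I-U\Lambda_{j,d}U^\top$, with $\alpha_{j,d}\to\alpha_j$ and $\Lambda_{j,d}\to\Lambda_j$ as $d\to\infty$, such that
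\[
h(B)=Uh_0e_1^\top-[H_1b_1,H_2b_2,\dots,H_2b_r]+\rem(B).
\]
The remainder vanishes at zero, and on the unit ball
\begin{equation}\label{eq:rem}
\|\rem(B)-\rem(B')\|\le C\max\{\|B\|,\|B'\|\}\,\|B-B'\|.
\end{equation}
Under Assumption~\ref{ass:even}, $h_0=0$ and $\|U^\top\rem(B)\|\le C\|B\|\|U^\top B\|$.
\end{lemma}
\begin{proof}
\textit{Derivatives.} Apply Fact~\ref{fact:shift} conditionally on $(X,\y)$. For $d\times r$ matrices $Y,B',B''$,
\begin{align*}
\langle Y,\mathrm dh(B)[B']\rangle&=-\frac1{n\sigma}\E\bigl[\langle XY,\bar\Phi(R)\rangle\langle\cE,XB'\rangle\bigr],\\
\langle Y,\mathrm d^2h(B)[B',B'']\rangle&=\frac1{n\sigma^2}\E\bigl[\langle XY,\bar\Phi(R)\rangle\{\langle\cE,XB'\rangle\langle\cE,XB''\rangle-\langle XB',XB''\rangle\}\bigr].
\end{align*}
Since $\|XY\|_{L^p}\le C\|Y\|$, the second derivative is bounded independently of $d$. This gives \eqref{eq:rem} for the Taylor remainder at zero.

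\textit{Structure at zero.} Given $(X,\y)$, the law of $\cE$ is invariant under sign changes and permutations of the spare columns, and these act in the same way on $\bar\Phi(R_0)$. Hence the spare columns of $h(0)$ vanish. Its first column lies in the range of $U$ by (P1). For the same reason, $\E[\bar\Phi(R_0)e_j(\cE e_l)^\top\mid\y]$ vanishes for $j\ne l$ and is the same for all $j=l\ge2$.

Therefore $H_j=\E[X^\top J_{j,d}X]/n$, where $J_{j,d}$ is defined by \eqref{eq:gain} with $\bar\Phi$ in place of $\M$. Splitting $X=ZU^\top+X(I-UU^\top)$ and using (P1) gives the stated form. Lemma~\ref{lem:decouple} gives the limits.

\textit{Even tasks.} The reflection $I-2UU^\top$, applied to $X$, preserves the law of $(X,\y)$. It therefore commutes with $h$ and with $\rem$. Thus $h_0=0$, and $U^\top\rem(B')=0$ for $B'=(I-UU^\top)B$. Apply \eqref{eq:rem}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
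The matrix $J_j$ commutes with every orthogonal map fixing $\y$. It is therefore a combination of $I$ and $\y\y^\top$, and $\Lambda_j$ is symmetric.

\textit{A formula in sample moments.} For a unit vector $b\in\R^d$, put $z:=Xb$, $S:=R_0^\top R_0/n$ and $\gamma:=R_0^\top z/n$. For large $n$, Gaussian integration by parts in column $j$ gives
\begin{align*}
b^\top(\alpha_jI-U\Lambda_jU^\top)b
&=\frac1n\E\,z^\top\mathrm d\M(R_0)[ze_j^\top]e_j\\
&=\E\Bigl[\psi(S)_{jj}\frac{\|z\|^2}n+\gamma^\top\mathrm d\psi(S)[\gamma e_j^\top+e_j\gamma^\top]e_j\Bigr].
\end{align*}
This is legitimate because $\M$ is smooth off a set of codimension at least two, and its derivative is integrable by Fact~\ref{fact:gauss}. That fact also makes the last integrand uniformly integrable as $n\to\infty$.

By (P3), $\|z\|^2/n\to1$, $S\to\operatorname{diag}(\varsigma^2,\sigma^2,\dots,\sigma^2)$ and $\gamma\to\bar\gamma e_1$. Here $\bar\gamma:=g^\top U^\top b$ satisfies $\bar\gamma^2\le V$.

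\textit{Spare columns.} For $j=2$, equation \eqref{eq:invsqrt} gives the limiting integrand
\[
\frac w\sigma-\frac{w\bar\gamma^2}{\sigma\varsigma(\varsigma+\sigma)}\ \ge\ \frac w\sigma\Bigl(1-\frac{\varsigma-\sigma}\varsigma\Bigr)=\frac w\varsigma\ge\frac1{\sqrt r},
\]
where we used $V=(\varsigma-\sigma)(\varsigma+\sigma)$. Comparing $b\perp U$ with $b$ in the range of $U$ proves \eqref{eq:limit}.

\textit{The reward column.} Put $\chi:=w/\varsigma\in[r^{-1/2},1]$. For $j=1$ the limiting integrand is
\[
\chi-\chi\bar\gamma^2\Bigl(\frac1{\varsigma^2}-\frac1{rw^2}\Bigr).
\]
The subtracted term lies between $0$ and $\chi-1/(r\chi)\le1-1/r$. So the integrand is at least $1/r$, and $\lim\Lambda_1$ lies between $0$ and $(1-1/r)I$. This proves \eqref{eq:margins}.

With the baseline, $V\le1$, so $\varsigma+\sigma\le1+2\sigma$. Together with $w/\varsigma\ge r^{-1/2}$ and \eqref{eq:limit}, this proves \eqref{eq:gainlower}.
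\end{proof}

\subsection{Control of sampled trajectories}\label{sec:traj}
From now on Assumption~\ref{ass:mean} holds. For the rule $\Delta^{\mathrm{full}}$ we also impose Assumption~\ref{ass:even}.

\begin{lemma}[Norm and Gram matrix]\label{lem:traj}
There is $C_0$ such that the stopping time $\tau:=\min\{t:\|B_t\|^2>C_0u\}$ satisfies
\[
\mathbb P(\tau\le2d^a)\le d^{-2},\qquad \max_{t\le2d^a}\E\|B_{t\wedge\tau}\|^2\le C .
\]
For the rule $\Delta^\perp$, with $q_t:=q\{1-(1-2\theta\eta+\eta u/n)^t\}$,
\begin{equation}\label{eq:gram}
\E[\mathbf 1_{t<\tau}\|Q_t-q_tI\|^2]\le C\eta u .
\end{equation}
\end{lemma}
\begin{proof}
\textit{Norm.} The quantity $\langle B,\E\Delta\rangle$ equals $-\|B\|^2$ for SGD and $-\theta\|B\|^2$ for $\Delta^\perp$. For $\Delta^{\mathrm{full}}$, Lemmas~\ref{lem:decouple} and~\ref{lem:linear} and \eqref{eq:margins} bound it by $-\|B\|^2/(3r)+C\|B\|^3+C/d$. Also $\eta^2\E\|\Delta\|^2\le C\eta u$. On a fixed small ball, therefore,
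\[
\|B^+\|^2\le(1-c\eta)\|B\|^2+C_1\eta u+\eta\zeta,
\]
where $\zeta$ is centered and has bounded moments.

Take $C_0:=2C_1/c$, and take $u_0$ so small that this ball contains $\{\|B\|^2\le C_0u\}$. Set the increments $\zeta$ to zero from time $\tau$ on. For $t\le\tau$, $\|B_t\|^2$ is at most $C_0u/2$ plus a discounted martingale sum. Fact~\ref{fact:mart} gives the first two claims.

\textit{Gram matrix.} The flattened part of $\Delta^\perp$ is orthogonal to the range of $P$, and its columns are orthogonal with equal norms. Hence
\[
Q^+=Q+\theta\eta(B^\top D+D^\top B)+\theta^2\eta^2D^\top PD+\frac{\eta^2}r\|(I-P)D\|^2I .
\]
Since $X(I-P_\cV)$ is independent of $R$, we have $\E\|(I-P)D\|^2=d\,\E\|R\|^2/n^2+O(1)$. By (P2) and Assumption~\ref{ass:mean}, $\E\|R\|^2=n(\E V+r\sigma^2+\tr Q)$. Before $\tau$, it follows that
\[
Q^+=(1-2\theta\eta)Q+\frac{\eta u}{nr}(\E V+r\sigma^2+\tr Q)I+\eta\zeta'+O(\eta^2),
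\]
with $\zeta'$ centered and $\|\zeta'\|_{L^2}\le C\sqrt u$. The sequence $q_tI$ solves this recursion without its last two terms. The linear part has norm at most $1-\theta\eta$ when $u\le\theta n$. Fact~\ref{fact:mart} bounds the difference in $L^2$ by $C\sqrt{\eta u}+C\eta$, which proves \eqref{eq:gram}.
\end{proof}

\subsection{Drift and noise of the spare columns}\label{sec:spare}
For the rule $\Delta^\perp$, let $m$ and $F$ consist of columns $2,\dots,r$ of $U^\top B$ and $U^\top\Delta^\perp$. Thus $m^+=m+\eta F$. Put $\hat q:=\|B\|^2/r$ and $\varrho:=\|Q-\hat qI\|$. Since $\hat qI$ is the multiple of the identity closest to $Q$, \eqref{eq:gram} also bounds $\varrho_t$.

\begin{lemma}[Directional drift and nondegenerate noise]\label{lem:spare}
Let $\|B\|^2\le C_0u$. For every unit $e\in\R^{r-1}$,
\begin{equation}\label{eq:drift}
\|\{\E F-(N\Lambda-\theta I)m\}e\|\le C(\sqrt u\,\|me\|+\varrho+1/d).
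\end{equation}
Moreover, there is a matrix $\Sigma$ with $cI\preceq\Sigma\preceq CI$ such that
\begin{equation}\label{eq:noise}
\E[F_{ij}F_{i'j'}]=\Sigma_{ii'}\mathbf 1_{j=j'}+O(\sqrt u).
\end{equation}
\end{lemma}
\begin{proof}
\textit{Leading drift.} By rotating the spare columns, assume that $e$ selects the last column $b:=b_r$. Since $(I-P)b=0$,
\[
-U^\top(I-P)H_2b=N\Lambda_{2,d}\,me .
\]
Also $\E PD=-B$, and $\|\Lambda_{2,d}-\Lambda\|\le\sqrt u$ for large $d$. By Lemmas~\ref{lem:decouple} and~\ref{lem:linear}, it remains to prove
\begin{equation}\label{eq:dirrem}
\|(I-P)\rem(B)e_r\|\le C(\|B\|\|me\|+\varrho).
\end{equation}
If $\varrho\ge\hat q/2$ or $\|me\|^2\ge\hat q/4$, this follows from $\|\rem(B)\|\le C\|B\|^2$. Assume that neither holds.

\textit{A nearby symmetric state.} Let $b':=(I-UU^\top)b$. Then $\|b-b'\|=\|me\|$ and $\|b'\|^2\ge\hat q/4$. Form $B'$ by replacing $b$ with $b'$ and projecting every other column orthogonally to $b'$. For $l<r$ we have $|\langle b',b_l\rangle|\le\varrho+\|me\|\|B\|$. Therefore
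\[
\|B'\|\le\|B\|,\qquad\|B-B'\|\le C(\|me\|+\varrho/\|B\|).
\]

Let $\mathsf R$ be the reflection that negates $b'$. It fixes $U$ and the other columns of $B'$. Replace $X$ by $X\mathsf R$ and negate the last column of $\cE$. This preserves the law of the data and changes $R_0-XB'$ only by negating its last column. Hence $h(B')e_r=-\mathsf Rh(B')e_r$, so $h(B')e_r$ is parallel to $b'$.

The vector $H_2b'$ is also parallel to $b'$. Thus $\rem(B')e_r=\kappa b'$, with $|\kappa|\le C\|B\|^2/\|b'\|\le C\|B\|$. Since $(I-P)b'=(I-P)(b'-b)$, we obtain
\[
\|(I-P)\rem(B')e_r\|\le C\|B\|\|me\|.
\]
Comparing $B$ with $B'$ through \eqref{eq:rem} proves \eqref{eq:dirrem}.

\textit{Form of the noise.} Let $F^0$ consist of the spare columns of
\[
\frac1nU^\top\{\theta PX^\top R_0+(I-P)X^\top\M(R_0)\}.
\]
Lemma~\ref{lem:decouple} replaces $\Phi(R,K)$ by $\M(R)$ in $F$ at cost $Cd^{-1/2}$ in $L^2$. With $P$ held fixed, Fact~\ref{fact:shift} shows that moving from $R$ to $R_0$ changes second moments by at most $C\|B\|$. The law of $F^0$ is invariant under right multiplication by orthogonal matrices. This gives \eqref{eq:noise}, with $\Sigma$ the second moment of one column of $F^0$. Clearly $\Sigma\preceq CI$.

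\textit{Nondegeneracy.} Suppose that $z_1^\top Re_r+z_2^\top\M(R)e_r=0$ for all $R$ of rank $r$. Take $R$ with orthogonal columns, the last an arbitrary unit vector and the others of length $\ell$. Then
\[
\M(R)e_r=\{(1+(r-1)\ell^2)/r\}^{1/2}Re_r,
\]
and varying $\ell$ forces $z_1=z_2=0$.

Given $\y$, the matrix $R_0$ has a positive density, and $\M$ is continuous at matrices of rank $r$. So the conditional second moment of $(R_0e_r,\M(R_0)e_r)\in\R^{2n}$ is positive definite. It is continuous in the bounded vector $\y$, and hence at least $cI$. For a unit $v'\in\R^k$, condition on $(X,\y)$ and take $z_1=\theta XPUv'$ and $z_2=X(I-P)Uv'$. This yields
\[
v'^\top\Sigma v'\ge c\,\E(\|z_1\|^2+\|z_2\|^2)/n^2\ge c\theta^2/n .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:recovery}}
The potential measures the volume that the spare columns span inside the hidden subspace. Set
\[
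\delta:=d^{-7/6},\qquad Y:=\delta I+mm^\top,\qquad\varphi(m):=\log\det Y .
\]
Direct differentiation gives
\begin{align*}
\mathrm d\varphi[F]&=2\tr(m^\top Y^{-1}F),\\
\mathrm d^2\varphi[F,F]&=2\tr\{Y^{-1}F(I-m^\top Y^{-1}m)F^\top\}-2\tr\{(m^\top Y^{-1}F)^2\}.
\end{align*}
Because $\|Y^{-1/2}m\|_{\op}\le1$, we have $\|\mathrm d^2\varphi\|\le C\tr Y^{-1}$ and $\|\mathrm d^3\varphi\|\le C\delta^{-3/2}$ everywhere. Fix a state with $\|B\|^2\le C_0u$.

\textit{First-order term.} Since $mm^\top Y^{-1}=I-\delta Y^{-1}$,
\[
\mathrm d\varphi[(N\Lambda-\theta I)m]\ge2\tr(\Lambda N)-2\theta k-C\delta\tr Y^{-1}.
\]
Let $s_1,\dots,s_k$ be the singular values of $m$, and apply \eqref{eq:drift} to the corresponding right singular vectors. The drift error contributes at most
\[
C\sum_{i=1}^k\frac{s_i}{\delta+s_i^2}\bigl(\sqrt u\,s_i+\varrho+1/d\bigr)
\le C\sqrt u+C(\varrho+1/d)(\tr Y^{-1})^{1/2}.
\]

\textit{Second-order term.} Insert the leading part of \eqref{eq:noise} into the two traces in $\mathrm d^2\varphi$. They become
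\[
\tr(Y^{-1}\Sigma)\tr(I-m^\top Y^{-1}m)\ge(r-1-k)\tr(Y^{-1}\Sigma)
\]
and
\[
\tr(Y^{-1}mm^\top Y^{-1}\Sigma)\le\tr(Y^{-1}\Sigma).
\]
Since $r\ge k+3$, for small $u_0$ we obtain
\[
\E\,\mathrm d^2\varphi[F,F]\ge2\tr(Y^{-1}\Sigma)-C\sqrt u\,\tr Y^{-1}\ge c_1\tr Y^{-1}.
\]

\textit{Combining the terms.} In Taylor's formula for $\varphi(m+\eta F)$, the second-order term contributes at least $\frac12c_1\eta^2\tr Y^{-1}$. Half of this absorbs $C\eta\delta\tr Y^{-1}$, because $\delta=o(\eta)$. The other half is used in
\[
C\eta(\varrho+1/d)(\tr Y^{-1})^{1/2}\le\tfrac14c_1\eta^2\tr Y^{-1}+C(\varrho^2+d^{-2}).
\]
The third-order remainder has mean at most $C\eta^3\delta^{-3/2}\le C\eta d^{-1/4}$. Consequently,
\[
\E\varphi(m^+)-\varphi(m)\ge2\eta\{\tr(\Lambda N)-\theta k-C\sqrt u-o(1)\}-C\varrho^2 .
\]

\textit{Summation.} Multiply by $\mathbf 1_{t<\tau}$, take expectations, and sum over $T\le t<2T$. The left side becomes $\E\varphi(m_{2T\wedge\tau})-\E\varphi(m_{T\wedge\tau})$. Since $k\log\delta\le\varphi\le k\|B\|^2$, Lemma~\ref{lem:traj} bounds it by $2k\log d$. By \eqref{eq:gram}, each $\varrho_t^2$ contributes at most $C\eta u$. The event $\tau\le2T$ has probability $o(1)$, and $N$ is bounded. Therefore
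\begin{equation}\label{eq:main}
\E\tr(\Lambda N_{t_*})\le\theta k+C\sqrt u+\frac{k\log d}{\eta T}+o(1).
\end{equation}
The third term is at most $\epsilon/2$. Choosing $C\sqrt{u_0}\le\epsilon/2$ proves the first claim, and \eqref{eq:gainlower} gives the second. The last claim follows from \eqref{eq:gram} and $\eta T\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
Expectations at time $t$ in this proof include the factor $\mathbf 1_{t<\tau}$. Note that $cu\le q\le Cu$.

\textit{The reward column is negligible.} Put $\tilde m:=U^\top b_1$. Since $h_0=0$, Lemmas~\ref{lem:decouple} and~\ref{lem:linear} give
\[
\E U^\top\Delta^\perp e_1=-\tilde m+N\Lambda_1\tilde m+O(u).
\]
By \eqref{eq:margins}, $\E\|\tilde m^+\|^2\le(1-c\eta)\|\tilde m\|^2+C\eta u^2+C\eta^2$. Hence $\E\|\tilde m_t\|^2\le C(u^2+\eta)$.

Define $\err:=N-I+mm^\top/q$. We claim that
\[
\|\err\|\le C(\|\tilde m\|^2+\|Q-qI\|)/u .
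\]
When $\|Q-qI\|\le q/2$, this follows from $I-N=U^\top BQ^{-1}B^\top U$. Otherwise it holds because $\err$ is bounded before $\tau$. By \eqref{eq:gram}, $\E\|\err_t\|\le Cu+o(1)$ uniformly for $T\le t<2T$.

\textit{The overlap does not overshoot.} Set
\[
\nu:=q^{-1/2}\Lambda^{1/2}m,\qquad\Upsilon:=\nu\nu^\top-(\Lambda-I).
\]
Both are bounded before $\tau$. Substitute $N=I-mm^\top/q+\err$ into $\E F=(N\Lambda-I)m+O(u)$. This gives
\[
\E\nu^+-\nu=\eta\{-\Upsilon\nu+O(\sqrt u+\|\err\|)\}.
\]
The increment of $\nu$ is $O(\eta/\sqrt u)$ in every $L^p$. Expanding the quartic polynomial $\|\Upsilon\|^2$ yields
\[
\E\|\Upsilon^+\|^2-\|\Upsilon\|^2\le\eta\{-4\tr(\Upsilon^2\nu\nu^\top)+C\sqrt u+C\|\err\|+o(1)\}.
\]
Let $[\Upsilon]_+$ be the positive part of $\Upsilon$. Since $\nu\nu^\top=\Upsilon+\Lambda-I$ is positive semidefinite,
\[
\tr(\Upsilon^2\nu\nu^\top)\ge\tr([\Upsilon]_+^2\nu\nu^\top)\ge\lambda_{\min}(\Lambda-I)\,\|[\Upsilon]_+\|^2 .
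\]
Summing over the window and using $\eta T\to\infty$ gives $\E\|[\Upsilon_{t_*}]_+\|^2\le C\sqrt u+o(1)$.

\textit{Matching the two bounds.} We have $-\tr\Upsilon=\tr(\Lambda N)-k-\tr(\Lambda\,\err)$ and $\|\Upsilon\|\le2\tr[\Upsilon]_+-\tr\Upsilon$. Equation \eqref{eq:main} therefore gives
\[
\E\|\Upsilon_{t_*}\|\le Cu^{1/4}+\epsilon/2+o(1).
\]
Finally, $N-\Lambda^{-1}=\err-\Lambda^{-1/2}\Upsilon\Lambda^{-1/2}$ and $\Lambda\succ I$. The event $\tau\le2T$ contributes $o(1)$. Decreasing $u_0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:failure}}
\textit{The hidden component contracts.} Put $\bar m:=U^\top B$ and let $\|B\|^2\le C_0u$. For SGD, $\E U^\top\Delta=-\bar m$. For full flattening, Lemmas~\ref{lem:decouple} and~\ref{lem:linear} and \eqref{eq:margins} give
\[
\langle\bar m,\E U^\top\Delta\rangle\le-\{1/(3r)-C\sqrt u\}\|\bar m\|^2+C\|\bar m\|/d .
\]
For $\Delta^\perp$, the linear drift acts on each column by $N\Lambda_{j,d}-I$, and $\|\Lambda_{j,d}\|_{\op}\le1-c$. Its remainder satisfies
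\[
\|U^\top(I-P)\rem(B)\|\le C\|B\|\|\bar m\|+C\|B\|^2\|PU\|\le C(\|B\|\|\bar m\|+\varrho).
\]
For the last step, either $\varrho\ge\hat q/2$, or $Q\succeq\hat qI/2$ and $\|PU\|^2=\tr(\bar mQ^{-1}\bar m^\top)\le2\|\bar m\|^2/\hat q$.

In all three cases, for small $u_0$,
\[
\E\|\bar m^+\|^2\le(1-c\eta)\|\bar m\|^2+C\eta^2+C\eta\varrho^2,
\]
where the last term occurs only for $\Delta^\perp$. With \eqref{eq:gram}, this gives $\E[\mathbf 1_{t<\tau}\|\bar m_t\|^2]\le C\eta$.

\textit{No singular value is small.} For each rule, $B^\top\E\Delta=B^\top Y$ for some $Y$ with $\|Y\|\le C\sqrt u$. For every $L>0$,
\[
B^\top Y+Y^\top B\succeq-LQ-(Cu/L)I .
\]
By independence,
\[
\E D^\top(I-P_\cV)D=\frac{d-k-r}{n^2}\,\E R^\top R\succeq\frac{(d-k-r)\sigma^2}n\,I .
\]
Since $\M(D)^\top\M(D)=\|D\|^2I/r$, it follows that $\E\Delta^\top\Delta\succeq cdI$ for each rule. Taking $L$ to be a large constant yields, before $\tau$,
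\[
Q^+\succeq(1-L\eta)Q+c\eta uI+\eta\zeta,
\]
with $\zeta$ centered and of bounded moments. By Fact~\ref{fact:mart} and Lemma~\ref{lem:traj}, with probability at least $1-2d^{-2}$ we have $\tau>d^a$ and $Q_t\succeq cuI$ for all $1/\eta\le t\le d^a$. Therefore
\[
\E\|P_tU\|^2\le C\eta/u+2kd^{-2}\le C/d .
\]

\textit{The two special cases.} In case (a), $g$ is constant and hence zero, so the limit \eqref{eq:limit} vanishes. In case (b), $\|g\|\le1$, $w\le\varsigma$ and $\varsigma\ge\beta_0-1$. The limit then has norm at most $1/\{\sigma(\beta_0-1)\}<1$. \qed

\subsection{Proof of Corollary~\ref{cor:mim}}
Let $\bar f$ be the convolution of $f_*$ with $\mathcal N(0,(1-\rho)I_k)$. Gaussian integration by parts gives
\[
g(s)=\sqrt{1-\rho}\,\nabla\bar f(\sqrt\rho\,U^\top s),\qquad \E g=\sqrt{1-\rho}\,\E[f_*(z)z].
\]
Suppose that $e^\top\Gamma e=0$ for a unit vector $e$. The continuous function $e^\top\nabla\bar f$ then vanishes everywhere, so $\bar f$ is invariant along $e$. Gaussian convolution is injective on bounded functions and commutes with translations. Thus $f_*$ is invariant along $e$ almost everywhere, which is excluded. Hence $\Gamma\succ0$.

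A random group sign can be included in $s$. It makes $\E g=0$ and leaves $\Gamma$ unchanged. Theorem~\ref{thm:recovery} then applies with $2TG=O(d\log d)$ responses. If $f_*$ is even, negating $s$ and all $\xi_i$ proves Assumption~\ref{ass:even}.

For finitely many integrable functions on an interval, there is a $\pm1$-valued function orthogonal to all of them \citep{hobby}. Apply this to the even Hermite polynomials of degree below $L$, including the constant, under the Gaussian weight on $[0,\infty)$. Extend the result evenly. This gives a nonconstant link with $\E[f_*(z)\mathrm{He}_j(z)]=0$ for all $j<L$. Since the link takes only two values, $\E[\mathrm{He}_j(z)\mid f_*(z)]=0$ for $1\le j<L$. \qed

\subsection{Standard tools}\label{sec:tools}
The symbols in these facts are local.

\begin{fact}[Tall Gaussian matrices]\label{fact:gauss}
Fix $l$ and $p$, and let $Y\in\R^{n\times l}$ be standard Gaussian. For large $n$, the spectrum of $Y^\top Y/n$ lies in $[2/3,3/2]$ with probability at least $1-2e^{-cn}$. For every deterministic $Y_0$, the matrix $Y_1:=Y_0+Y$ satisfies $\|(Y_1^\top Y_1/n)^{-1}\|_{L^p}\le C_{p,l}$.
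\end{fact}
The first statement follows from \citet[Corollary~5.35]{vershynin}. For the second, each diagonal entry of $(Y_1^\top Y_1)^{-1}$ is the inverse squared distance from one column to the span of the others. That squared distance stochastically dominates a $\chi^2_{n-l+1}$ variable.

\begin{fact}[Differentiating a Gaussian shift]\label{fact:shift}
Let $\cE$ be standard Gaussian and let $\phi$ be measurable with polynomial growth. Then $\bar\phi(Y):=\E\phi(Y+\sigma\cE)$ is smooth, and
\begin{align*}
\mathrm d\bar\phi(Y)[Y']&=\sigma^{-1}\E[\phi(Y+\sigma\cE)\langle\cE,Y'\rangle],\\
\mathrm d^2\bar\phi(Y)[Y',Y'']&=\sigma^{-2}\E[\phi(Y+\sigma\cE)\{\langle\cE,Y'\rangle\langle\cE,Y''\rangle-\langle Y',Y''\rangle\}].
\end{align*}
\end{fact}

\begin{fact}[Discounted martingale sums]\label{fact:mart}
Let $\zeta_t$ be martingale differences in a fixed finite-dimensional Euclidean space, with $\|\zeta_t\|_{L^p}\le K_p$ for some $p\ge2$. Let $\mathcal A$ be a deterministic linear map of norm at most $1-c\eta$, and put $S_t:=\eta\sum_{j<t}\mathcal A^{t-1-j}\zeta_j$. Then
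\[
\|S_t\|_{L^p}\le C_pK_p\sqrt\eta .
\]
Suppose also that $\eta\le1/d$ and that every $K_p$ is bounded independently of $d$. Then, for fixed $a,p$ and large $d$, the maximum $\max_{t\le2d^a}\|S_t\|$ has $L^p$ norm at most $d^{-1/3}$.
\end{fact}
The first bound follows from the square-function inequality of \citet{burkholder}. The second follows by summing a sufficiently high moment over $t$.

\end{document}
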